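# STRONG APPROXIMATIONS OF THE BULK QUANTILE PROCESS OF SUB-GAUSSIAN WIGNER MATRICES

Claude

*Autonomous unpublished manuscript*

Let $q_N$ be the quantile process, measured in mean spacings, of the eigenvalues of a real ($\beta=1$) or complex ($\beta=2$) Wigner matrix of order $N$ with sub-Gaussian, possibly discrete, entries. In the bulk of the spectrum we couple $q_N$ with an explicit log-correlated Gaussian process at expected uniform distance $O((\log N)^{1/2})$, and show that no Gaussian process achieves a smaller order. The bulk counting function is approximated at the same rate. The two couplings must differ, since the Bahadur–Kiefer distance between the two bulk processes is asymptotic in probability to $\pi^{-1}(2\beta^{-1}\log N\log\log N)^{1/2}$. Consequences include the bulk maximum of $q_N$ up to $O_P((\log N)^{1/2})$ and an exact law for its short increments.

*Key words and phrases.* Quantile process, strong approximation, Wigner matrix, Bahadur–Kiefer law, log-correlated Gaussian process, Stein's method.

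## 1. Introduction.

Let $\mathsf e_{ab}$ be the $N\times N$ matrix units. For $\beta=1$ let $M_\alpha$ run through $\mathsf e_{ab}+\mathsf e_{ba}$ $(a<b)$ and $\sqrt2\,\mathsf e_{aa}$. For $\beta=2$ let it run through $(\mathsf e_{ab}+\mathsf e_{ba})/\sqrt2$, $i(\mathsf e_{ab}-\mathsf e_{ba})/\sqrt2$ $(a<b)$ and $\mathsf e_{aa}$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of the Wigner matrix
$$H=N^{-1/2}\sum_\alpha x_\alpha M_\alpha .$$
Throughout, the $x_\alpha$ are independent real random variables such that, for fixed $K,v>0$,
$$\mathbb Ex_\alpha=0,\qquad \mathbb E\exp(x_\alpha^2/K^2)\le2,\qquad \mathbb Ex_\alpha^2=\begin{cases}1&\text{off the diagonal,}\\ v&\text{on the diagonal.}\end{cases}\tag{1.1}$$
This covers the Gaussian ensembles GOE and GUE, and symmetric matrices of random signs.

Let $\rho(x)=(2\pi)^{-1}(4-x^2)_+^{1/2}$ be the semicircle density and $F$ its distribution function. Define $\gamma_k=-2\cos\theta_k$, $0\le\theta_k\le\pi$, by $F(\gamma_k)=k/N$. The empirical and quantile processes of the eigenvalues are
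$$h_N(\theta)=\#\{k:\lambda_k\le-2\cos\theta\}-NF(-2\cos\theta),\qquad q_N(k)=N\rho(\gamma_k)(\lambda_k-\gamma_k).$$
We study them in the bulk: $I\subset(0,\pi)$ is a fixed compact interval of positive length, and $\mathcal I=\{k:\theta_k\in I\}$. Put
$$\ell=(\log N)^{1/2},\qquad\sigma=\pi^{-1}\beta^{-1/2}.$$
The part of the Brownian bridge will be taken by
$$X_N(\theta)=\sigma\sqrt2\sum_{1\le j\le N/\ell}Z_j\,\frac{\sin j\theta}{\sqrt j},\tag{1.2}$$
where the $Z_j$ are independent standard normal variables. Probability spaces are enlarged, and successive couplings glued, without further comment.

Our model is the following result on independent observations.

**THEOREM A** (Csörgő and Révész (1978)). *Let $Q_n$ be the sample quantile function of $n$ independent observations from $F_0$. Suppose that $F_0$ has a density $f_0$, positive and differentiable inside its supporting interval, and that $F_0(1-F_0)|f_0'|/f_0^2$ is bounded there. Then $n^{1/2}f_0(F_0^{-1}(y))(Q_n(y)-F_0^{-1}(y))$ can be approximated by Brownian bridges with almost sure error $O(n^{-1/2}\log n)$, uniformly for $\min(y,1-y)\ge25n^{-1}\log\log n$.*

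**REMARK 1.** This is the rate of Komlós, Major and Tusnády (1975) for the empirical process. It cannot be transferred by linearization, because the remainder has order $n^{-1/4}(\log n)^{1/2}$ (Kiefer (1970)). Theorem A rests instead on the representation of uniform order statistics by exponential sums. One may ask whether the phenomenon survives for strongly dependent order statistics that have no such representation. Eigenvalues are the basic example.

For eigenvalues, the untruncated series (1.2) is the Gaussian limit found by Johansson (1998) for smooth linear statistics of the Gaussian ensembles. Finitely many values of $q_N/\ell$ are asymptotically normal (Gustavsson (1005 is not needed below; see Gustavsson (2005)) for the GUE, Bourgade and Mody (2019) for Wigner matrices). Lambert and Paquette (2023) coupled the characteristic polynomial of the Gaussian ensembles with a Gaussian field away from $[-2,2]$. For the whole bulk of a general Wigner matrix, the sharpest asymptotic result known to us is the following extension of a theorem of Claeys, Fahs, Lambert and Webb (2021).

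**THEOREM B** (Bourgade, Lopatto and Zeitouni (2025)). *For $0<c<1/2$, $\max_{cN\le k\le(1-c)N}q_N(k)/\log N\to\sigma\sqrt2$ in probability.*

Our aim is an analogue of Theorem A under (1.1). We show that, in the bulk, each of $h_N$ and $q_N$ can be coupled with $X_N$ at expected uniform distance $O(\ell)$ (Theorems 1 and 2). For $q_N$ no Gaussian process does better (Theorem 3). As in Remark 1, linearization cannot give this rate: Theorem 4 finds the exact size of its remainder. Theorem 5 reduces the error $o_P(\log N)$ of Theorem B to $O_P(\ell)$ and determines the largest increments of $q_N$.

**REMARK 2.** The approximations hold in mean, for each $N$ separately. We claim nothing about the spectral edges or about almost sure behaviour in $N$.

Several ingredients have precedents. Stein's method was applied to strong embeddings by Chatterjee (2012) and to linear eigenvalue statistics by Lambert, Ledoux and Webb (2019). Moving derivatives of a test function onto a smoothing Gaussian variable follows Ledoux, Nourdin and Peccati (2015) and Bonis (2020). The curves $t\mapsto z_t(\theta)$ below are the characteristics of Dyson Brownian motion, as in Bourgade (2022). Lemma 1 adapts the moment recursion of Bourgade, Mody and Pain (2022) for $\beta$-ensembles. Section 4 is a multiscale counterpart of the inversion theorem for renewal processes of Csörgő, Horváth and Steinebach (1987).

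Write $G=G(z)=(z-H)^{-1}$ and $|G|_\infty=\max_{a,b}|G_{ab}|$. Theorems 1, 2 and 4 use only one result from random matrix theory.

**THEOREM C** (Erdős, Yau and Yin (2012), Theorems 2.1 and 2.2). *Let $\varepsilon>0$. For large $N$, with probability at least $1-\exp(-(\log N)^3)$,*
$$\sup_x|\#\{k:\lambda_k\le x\}-NF(x)|\le N^\varepsilon,\tag{1.3}$$
*and $|G(z)|_\infty\le2$ whenever $|\operatorname{Re}z|\le4$ and $N^{\varepsilon-1}\le\operatorname{Im}z\le1$.*

Here and in Theorem D, the cited normalization of $H$ differs from ours by an immaterial factor $1+O(1/N)$.

## 2. Two estimates for the resolvent close to the real axis.

Fix $0<\kappa<1/2$ with $I\subset[3\kappa,\pi-3\kappa]$, and let $J=[\kappa,\pi-\kappa]$. Constants $c,C$ may depend on $I,\kappa,K,v$, and $N$ is always large. For $t>0$ put
$$z=z_t(\theta)=-2\cos(\theta+it),\qquad \eta=\operatorname{Im}z,\qquad m=-e^{i\theta-t},\qquad\tau=\min(t,1).$$
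Then $m=\int\rho(x)(z-x)^{-1}dx$, $m+1/m=z$ and $\partial_tz=1/m-m$. Let $\mathcal S$ be the set of these $z$ with $\kappa/2\le\theta\le\pi-\kappa/2$. It is closed under upward translation, and $\eta\asymp\tau e^t$ on it. Define
$$s=N^{-1}\operatorname{Tr}G,\qquad P=s^2-zs+1=(s-m)(s-1/m),$$
$$\Psi(z)=\sum_k\log(z-\lambda_k)-N\int\log(z-x)\rho(x)\,dx .$$

The Ward identity reads
$$\sum_b|G_{ab}|^2=\sum_b|G_{ba}|^2=|\operatorname{Im}G_{aa}|/\eta.\tag{2.1}$$
It gives $|G^2|_\infty\le|G|_\infty/\eta$, so $\eta|G|_\infty$ is nondecreasing along vertical lines. By the resolvent identity, a change of one $x_\alpha$ by $u$ changes each entry of $G$ by at most
$$C|u|N^{-1/2}|G|_\infty^2,\qquad\text{provided }|u|N^{-1/2}|G|_\infty\le c.\tag{2.2}$$

Let $\partial_\alpha=\partial/\partial x_\alpha$ and $\mathcal L=\sum_\alpha(\partial_\alpha^2-x_\alpha\partial_\alpha)$. We have
$$\partial_\alpha^j\Psi=-(j-1)!\,N^{-j/2}\operatorname{Tr}[(GM_\alpha)^j].\tag{2.3}$$
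If $B_1,B_2$ are functions of $H$, direct summation gives
$$\sum_\alpha\operatorname{Tr}(B_1M_\alpha)\operatorname{Tr}(B_2M_\alpha)=\tfrac2\beta\operatorname{Tr}B_1B_2.\tag{2.4}$$
Similarly $\sum_\alpha\operatorname{Tr}[(GM_\alpha)^2]=(\operatorname{Tr}G)^2+(\frac2\beta-1)\operatorname{Tr}G^2$. Since $\operatorname{Tr}HG=N(zs-1)$,
$$\mathcal L\Psi=-NP+(\tfrac2\beta-1)s'(z).\tag{2.5}$$

Finally, let $x'$ be an independent copy of $x$, and let $x^\alpha$ be $x$ with $x_\alpha$ replaced by $x'_\alpha$. Put $\xi_\alpha=x'_\alpha-x_\alpha$ and $w_\alpha=1+|x_\alpha|+|x'_\alpha|$. If $g$ and $\partial_\alpha g$ are bounded, then
$$\mathbb E(x_\alpha-\partial_\alpha)g=\mathbb E\,x'_\alpha\{g(x^\alpha)-g(x)-\xi_\alpha\partial_\alpha g(x)\}+(\mathbb Ex_\alpha^2-1)\,\mathbb E\partial_\alpha g.\tag{2.6}$$

**LEMMA 1.** *If $z\in\mathcal S$, $\eta\le N^{-2/3}$, and $p$ is an integer with $1\le p\le\min(2\log N,(N\eta)^2)$, then*
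$$(\mathbb E|s-m|^{2p})^{1/2p}\le C\sqrt p/(N\eta).$$

**PROOF.** Put $\delta=1/(N\eta)$, $Q=(|P|^2+\delta^2)^{1/2}$ and $U=\bar PQ^{2p-2}$. Since $\operatorname{Im}s<0$ and $\operatorname{Im}(1/m)\ge c$, we have $|s-m|\le CQ$. Also $(1+|s|)^2\le C(1+Q)$. By (2.5),
$$\mathbb EPU=\frac{2/\beta-1}N\,\mathbb Es'U+\frac1N\sum_\alpha\mathbb E\,\partial_\alpha\Psi\,\partial_\alpha U+\frac1N\sum_\alpha\mathbb E(x_\alpha-\partial_\alpha)(U\partial_\alpha\Psi).\tag{2.7}$$
The first term is at most $\delta\,\mathbb E|s|Q^{2p-1}$ in modulus. By (2.1) and (2.4),
$$\sum_\alpha|\partial_\alpha\Psi|^2\le2|s|/\eta,\qquad\sum_\alpha|\partial_\alpha s|^2\le2|s|/(N^2\eta^3).$$
Hence the second term is at most $Cp\delta^2\,\mathbb E(1+Q)Q^{2p-2}$.

To the third term apply (2.6). Fix a small $\varepsilon$, and consider the event that $|G|_\infty\le2N^\varepsilon$ and $\max w_\alpha\le N^\varepsilon$. By Theorem C and the monotonicity of $\eta|G|_\infty$, its complement has probability at most $2\exp(-(\log N)^3)$. The complement therefore contributes at most $N^{Cp}\exp(-\frac12(\log N)^3)\le\delta^{2p}$.

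On the event, (2.1) and (2.2) give $|\partial_\alpha^jP|\le\delta N^{-j/2+C\varepsilon}$, $j=1,2$, along the segment from $x$ to $x^\alpha$. As $\delta\le Q$, the quantity $Q^{2p}$ varies there by a bounded factor, and
$$|\partial_\alpha^j(U\partial_\alpha\Psi)|\le N^{-(j+1)/2+C\varepsilon}Q(x)^{2p-1},\qquad j=1,2.$$
There are $O(N^2)$ indices, and the last term of (2.6) occurs for at most $N$ of them. So the event contributes at most $N^{-1/2+C\varepsilon}\mathbb EQ^{2p-1}\le\delta\,\mathbb EQ^{2p-1}$, because $\delta\ge N^{-1/3}$.

Since $PU=Q^{2p}-\delta^2Q^{2p-2}$, Hölder's inequality now shows that $y=(\mathbb EQ^{2p})^{1/2p}$ satisfies
$$1\le C\delta(y^{-1}+y^{-1/2})+Cp\delta^2(y^{-2}+y^{-1}).$$
As $\sqrt p\,\delta\le1$, this forces $y\le C\sqrt p\,\delta$. ∎

For a large constant $A$ put
$$t_0=A\ell/N,\qquad r=\tau/t_0,\qquad\Lambda=1+\ell^2/(N\tau),$$
and let $\mathcal S_0$ be the part of $\mathcal S$ where $t\ge t_0/2$. On $\mathcal S_0$,
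$$\Lambda\le5N\tau/A^2,\qquad\Lambda\le C\ell,\qquad\Lambda^4\le C\tau^{-1/4}.\tag{2.8}$$

**LEMMA 2.** *If $A$ is large enough and $N\ge N_0(A)$, there is an event $\Omega$, depending only on $x$, with $\mathbb P(\Omega^c)\le N^{-20}$ and the following properties. On $\Omega$, (1.3) holds with $\varepsilon=1/20$, $\max|x_\alpha|\le\log N$, and for all $z\in\mathcal S_0$*
$$|s-m|\le e^{-t}r^{-3/4},\qquad|G|_\infty\le Ce^{-t}\Lambda.\tag{2.9}$$
*Moreover, for all $z\in\mathcal S_0$, all $a,b$ and $p\ge1$,*
$$\mathbb E\,1_\Omega|G_{ab}-m\delta_{ab}|^p\le C_pr^{-p/2}.\tag{2.10}$$
*The constants $C,C_p$ do not depend on $A$.*

**PROOF.** Use Lemma 1 with $p=\lceil\log N\rceil$, and Markov's inequality on a net of mesh $N^{-4}$. With probability at least $1-N^{-21}$ we get $|s-m|\le C\ell/(N\eta)$ for all $z\in\mathcal S_0$ with $\eta\le N^{-2/3}$. For larger $\eta$ we have $r\ge N^{1/4}$, and (1.3) gives $|s-m|\le\pi N^{1/20}/(N\eta)$ after an integration by parts. On the intersection $\Omega_1$ of these two events, therefore,
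$$|s-m|\le CA^{-1}e^{-t}r^{-3/4}\qquad\text{on }\mathcal S_0.$$
For large $A$ this proves the first bound in (2.9), and also $|s-m|\le1/8$.

Let $T=\{a,b\}$, $a\ne b$. Let $G^{(T)}$ be the resolvent of the minor with these rows and columns deleted, and $s^{(T)}=N^{-1}\operatorname{Tr}G^{(T)}$. By interlacing, $|s-s^{(T)}|\le C/(N\tau)$, so $|s^{(T)}-m|\le1/4$ on $\Omega_1$. Schur's formula for the $2\times2$ block $G_T$ is
$$G_T^{-1}=z-H_T-B^*G^{(T)}B=m^{-1}+(m-s^{(T)})+\Xi,$$
where $B$ is the off-diagonal block of $H$ and $\Xi=s^{(T)}-B^*G^{(T)}B-H_T$.

Condition on a minor with $|s^{(T)}-m|\le1/4$. Then $G^{(T)}$ has operator norm at most $C/\tau$ and squared Hilbert–Schmidt norm at most $CN/\tau$. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives
$$\mathbb P(\|\Xi\|_{\rm op}>u)\le C\exp(-cN\tau u^2),\qquad0<u\le1.$$
If $\|\Xi\|_{\rm op}\le1/4$, then $\|G_T-m\|_{\rm op}\le2(\|\Xi\|_{\rm op}+|s^{(T)}-m|)\le1$.

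Take a union bound over $T$ and over a net. For a large $C_1$, outside a subset of $\Omega_1$ of probability $N^{-21}$, we get $|G|_\infty\le3$ whenever $C_1\ell^2/N\le t\le1$. The second bound in (2.9) follows for smaller $t$ from the monotonicity of $\eta|G|_\infty$, and for $t>1$ from $|G|_\infty\le1/\eta$. Adding the condition on $\max|x_\alpha|$ defines $\Omega$. The same estimates bound the left side of (2.10) by
$$C_p\{r^{-3p/4}+(N\tau)^{-p/2}+\Lambda^pe^{-cN\tau}\},$$
which suffices since $\Lambda\le CN\tau$ and $r\le N\tau$. ∎

## 3. Approximation of the empirical process of the eigenvalues.

**THEOREM 1.** *Under (1.1), $X_N$ can be coupled with $H$ so that*
$$\mathbb E\sup_{\theta\in J}|h_N(\theta)-X_N(\theta)|\le C(\log N)^{1/2}.$$

We begin with some notation. For at most $N^C$ centred normal variables $g_i$,
$$\mathbb E\max_i|g_i|\le C\ell\max_i(\operatorname{Var}g_i)^{1/2}.\tag{3.1}$$
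Call a series $\sum a_jZ_j\sin j\theta$ with $a_j\ge0$ *admissible* if
$$\sum_j\big|a_j^2-2\sigma^2j^{-1}1\{j\le N/\ell\}\big|\le C,\qquad\sum_jj^2a_j^2\le N^C.$$
Its difference from $X_N$ has bounded variance, and a derivative that is polynomially bounded in $L^2$. By (3.1) on a fine grid, the expected supremum of this difference is $O(\ell)$. Thus any admissible series may replace $X_N$.

Let $\Theta$ consist of $N+1$ equally spaced points of $J$, including the endpoints. Write $\|\cdot\|$ for the maximum norm on $\mathbb R^\Theta$. For $t\ge t_0$ let
$$Y=Y_t=(\operatorname{Im}\Psi(z_t(\theta)))_{\theta\in\Theta}.$$
Let $\Gamma=\Gamma_t$ be a centred normal vector, independent of $x$ and $x'$, with covariance $\Sigma_t(\theta,\theta')=\sum_{j\ge1}c_j(t)\sin j\theta\sin j\theta'$, where
$$c_j(t)=\frac2{\beta j}(e^{-2jt_0}-e^{-2jt})+\frac{t_0}{1+j^2t_0^2}+1\{j=2\}.$$
As $t$ increases, the first term restores the fluctuations that $Y_t$ loses. We shall show that the law of $Y_t+\Gamma_t$ changes little.

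Put $\langle g,g'\rangle=g^{\mathsf T}\Sigma_t^{-1}g'$ and $|g|_*^2=\langle g,g\rangle$. Then $|g|_*^2$ is the minimum of $\sum g_j^2/c_j(t)$ over the sine series $\sum g_j\sin j\theta$ that equal $g$ on $\Theta$. We have $c_j(t)\ge c\tau/(1+j^2\tau^2)$: use the second term of $c_j(t)$ if $t\le2t_0$ or $j\ge1/t_0$, and the first otherwise. A function $g\in C^1(J)$ extends, by reflection and a fixed cutoff, to a function on $[0,\pi]$ vanishing at both ends. Parseval's identity then gives
$$|g|_*^2\le C\tau^{-1}\int_J\{g^2+\tau^2(\partial_\theta g)^2\}\,d\theta,\qquad\text{and clearly}\quad|\sin2\theta|_*\le1.\tag{3.2}$$

For $\theta\in J$ and $t\ge t_0$, the disc of radius $c\eta$ about $z_t(\theta)$ lies in $\mathcal S_0$, and $\tau,r,e^{-t}$ vary on it by bounded factors. Also $\tau|\partial_\theta z|\le C\eta$. So Cauchy's formula transfers bounds for a holomorphic function on $\mathcal S_0$, pointwise or in $L^p$, to $\tau\partial_\theta$ of that function.

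Define
$$D_\alpha=\partial_\alpha Y(x),\quad\tilde D_\alpha=\partial_\alpha Y(x^\alpha),\quad\Delta_\alpha=Y(x^\alpha)-Y(x),\quad R_\alpha=\Delta_\alpha-\xi_\alpha D_\alpha .$$
Let $\Omega'=\Omega\cap\{\max|x'_\alpha|\le\log N\}$, and write $\mathbb E_0$ for expectation restricted to $\Omega'$.

**LEMMA 3.** *On $\Omega'$, for all real $y_\alpha$, and with constants independent of $A$,*
$$\|D_\alpha\|\le\frac{Ce^{-t}\Lambda}{\sqrt N},\qquad\Big\|\sum_\alpha D_\alpha^2\Big\|\le\frac{Ce^{-2t}}\tau,\qquad\|\tilde D_\alpha-D_\alpha\|\le\frac{Ce^{-t}w_\alpha\Lambda^2}N,\tag{3.3}$$
$$\Big|\sum_\alpha y_\alpha D_\alpha\Big|_*^2\le\frac C\tau\sum_\alpha y_\alpha^2,\tag{3.4}$$
$$|D_\alpha|_*^2\le\frac{C\Lambda}{N\tau},\qquad|\Delta_\alpha|_*^2\le\frac{C_2w_\alpha^2}{A^2}.\tag{3.5}$$
*Furthermore, for $p\ge2$,*
$$\mathbb E_0|\Delta_\alpha|_*^p\le C_p(N\tau)^{-p/2},\qquad\mathbb E_0\sum_\alpha w_\alpha^2|R_\alpha|_*^2\le C(1+\tau^{-1}r^{-1/2}).\tag{3.6}$$

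**PROOF OF LEMMA 3.** By (2.2), the bound on $|G|_\infty$ in (2.9) persists on each segment from $x$ to $x^\alpha$. Thus (3.3) follows from (2.1), (2.3) and (2.4).

Put $\pi_k(\theta)=\eta|z-\lambda_k|^{-2}$. Then $\int_J\pi_k\,d\theta\le C$, and $\sum_k\pi_k\le CN$ on $\Omega$. Let $u_k$ be the diagonal entries of $\sum y_\alpha M_\alpha$ in an eigenbasis of $H$, so that $\sum u_k^2\le2\sum y_\alpha^2$. The function $g=\sum y_\alpha D_\alpha$ satisfies
$$(|g|+\tau|\partial_\theta g|)^2\le\frac CN\Big(\sum_k|u_k|\pi_k\Big)^2\le C\sum_ku_k^2\pi_k.$$
Now (3.2) gives (3.4).

Suppose that $M_\alpha$ is supported on the rows and columns $T=\{a,b\}$. By (2.1), at every point of the segment,
$$|\partial_\alpha Y|+\tau|\partial_\theta\partial_\alpha Y|\le CN^{-1/2}(|\operatorname{Im}G_{aa}|+|\operatorname{Im}G_{bb}|).$$
Here $|\operatorname{Im}G_{aa}|\le C\Lambda$, and its integral over $J$ is at most $C$, since it is a convex combination of the $\pi_k$. Hence $|\partial_\alpha Y|_*^2\le C\Lambda/(N\tau)$ on the segment. With (2.8) this proves (3.5).

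Let $\zeta(z)$ be the supremum of $\|G_T-m\|_{\rm op}$ over the segment. By (2.2), $G_T$ varies there by at most $N^{-1/3}\le r^{-1/4}$. So (2.10) gives $\mathbb E_0\zeta^p\le C_pr^{-p/4}$. On the segment,
$$|\partial_\alpha\Psi|\le CN^{-1/2}(1+\zeta),\qquad|\partial_\alpha^2\Psi+N^{-1}m^2\operatorname{Tr}M_\alpha^2|\le CN^{-1}(\zeta+\zeta^2).$$
Both expressions are holomorphic in $z$, so their moment bounds also hold after applying $\tau\partial_\theta$. Insert them into the integral forms of Taylor's formula for $\Delta_\alpha$ and $R_\alpha$, and use (3.2) with the inequalities of Minkowski and Hölder. The remaining term $\operatorname{Im}m^2=e^{-2t}\sin2\theta$ is covered by the second part of (3.2). This proves (3.6). ∎

**PROOF OF THEOREM 1.** Fix $A$ so large that Lemma 2 applies and
$$\mathbb E\exp(100\,C_2w_\alpha^2/A^2)\le C.\tag{3.7}$$
From now on constants may depend on $A$.

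*Step 1: removal of the smoothing.* Let $y=-2\cos\theta$, $z=z_{t_0}(\theta)$ and $u=(z-y)/(z-\lambda)$. For real $\lambda$,
$$|\pi1\{\lambda>y\}-\arg(z-\lambda)+\operatorname{Im}u|\le C|u|^2.$$
This is Taylor's formula for $\arg(1-u)$ if $|u|\le1/2$, and is trivial otherwise. Integrate against $\sum\delta_{\lambda_k}-N\rho$, and use $|z-y|\le C\eta$. On $\Omega$ we obtain
$$\|\pi h_N+Y_{t_0}\|\le CNt_0\le C\ell.\tag{3.8}$$
The left side is always $O(N)$, so its expectation is $O(\ell)$.

*Step 2: interpolation.* Let $f:\mathbb R^\Theta\to\mathbb R$ be smooth and $1$-Lipschitz for $\|\cdot\|$, so that $|\nabla f\cdot g|\le\|g\|$. Put $\bar f(y)=\mathbb Ef(y+\Gamma_t)$ and $\Phi(x)=\bar f(Y_t(x))$. The chain rule gives
$$\frac d{dt}\mathbb Ef(Y_t+\Gamma_t)=\mathbb E\,\nabla\bar f\cdot(\partial_tY-\mathcal LY)+\mathbb E\operatorname{Tr}(\mathcal K\nabla^2\bar f)+\mathbb E\mathcal L\Phi,\tag{3.9}$$
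where $\mathcal K=\frac12\partial_t\Sigma_t-\sum_\alpha D_\alpha D_\alpha^{\mathsf T}$. We claim that each term on the right has modulus at most $C\ell\,\omega(t)$, where
$$\omega(t)=e^{-t}(\tau^{-1}r^{-1/8}+\tau^{-3/4}),\qquad\int_{t_0}^\infty\omega(t)\,dt\le C.\tag{3.10}$$

We first expand $\mathbb E\mathcal L\Phi$ by (2.6), with $g=\partial_\alpha\Phi$. Using only $\|G\|_{\rm op}\le1/\eta$, (3.2) and the formulas below, all the integrands are then at most $CN^5e^{-t}\max w_\alpha^2$. Since $\mathbb P(\Omega'^c)\le2N^{-20}$, it suffices to estimate them on $\Omega'$.

*Step 3: the first two terms.* We have $\partial_t\Psi=N(s-m)(1/m-m)=N(s-m)^2-NP$. By (2.5),
$$\partial_t\Psi-\mathcal L\Psi=N(s-m)^2-(\tfrac2\beta-1)s'.$$
Now $|m'|\le Ce^{-2t}$ and $N\tau=A\ell r$. By (2.9) and Cauchy's formula the right side is $O(\ell\,\omega(t))$.

For the second term, (2.4) gives
$$\sum_\alpha\partial_\alpha\Psi(z)\,\partial_\alpha\Psi(z')=\frac2\beta\,\frac{s(z')-s(z)}{z-z'},\qquad\text{while}\qquad\frac{m(z')-m(z)}{z-z'}=\sum_{j\ge1}m(z)^jm(z')^j.$$
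If $s$ is replaced by $m$ and imaginary parts are taken in each variable, the result is $\frac2\beta\sum e^{-2jt}\sin j\theta\sin j\theta'=\frac12\partial_t\Sigma_t$. Hence $\mathcal K(\theta,\theta')$ is a fixed linear combination of the real parts of
$$\frac{(s-m)(z)-(s-m)(z')}{z-z'},\qquad z=z_t(\theta),\quad z'\in\{z_t(\theta'),\overline{z_t(\theta')}\}.$$
It follows that
$$|\mathcal K|+\tau|\partial_{\theta'}\mathcal K|\le\frac{Ce^{-t}r^{-3/4}}{\tau+|\theta-\theta'|}.$$
Indeed, when $|z-z'|\ge c\eta$ we use (2.9) and $|z-z'|\ge ce^t|\theta-\theta'|$. Otherwise we use Cauchy's bounds for the first two derivatives of $s-m$.

By (3.2), $|\mathcal K(\theta,\cdot)|_*\le Ce^{-t}r^{-3/4}/\tau$. Gaussian integration by parts and (3.1) now yield
$$|\operatorname{Tr}(\mathcal K\nabla^2\bar f)|\le\mathbb E_\Gamma\max_\theta|\langle\mathcal K(\theta,\cdot),\Gamma\rangle|\le C\ell\,\omega(t).$$

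*Step 4: the third term.* This term vanishes for the GOE and GUE. In general its $O(N^2)$ summands are too large to be bounded one at a time, so we express them all through a single gradient. Put
$$\mathcal E_\alpha=\exp(\langle\Delta_\alpha,\Gamma\rangle-\tfrac12|\Delta_\alpha|_*^2).$$
A shift of the normal density and an integration by parts give, respectively,
$$\partial_\alpha\Phi(x^\alpha)=\mathbb E_\Gamma\,\nabla f(Y+\Gamma)\cdot\tilde D_\alpha\mathcal E_\alpha,$$
$$\partial_\alpha^2\Phi(x)=\mathbb E_\Gamma\,\nabla f(Y+\Gamma)\cdot(\partial_\alpha D_\alpha+D_\alpha\langle D_\alpha,\Gamma\rangle).$$
By (2.3), (3.3) and (3.5), $|\partial_\alpha^2\Phi|\le Ce^{-t}\Lambda^2N^{-1}\tau^{-1/2}$. So the $N$ diagonal corrections in (2.6) total $O(\omega(t))$. The remaining terms sum to $\mathbb E_0\nabla f(Y+\Gamma)\cdot(V_0+V_1+V_2)$, where
$$V_0=\sum_\alpha x'_\alpha(\tilde D_\alpha-D_\alpha-\xi_\alpha\partial_\alpha D_\alpha),\qquad V_1=\sum_\alpha x'_\alpha D_\alpha\langle R_\alpha,\Gamma\rangle,$$
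$$V_2=\sum_\alpha x'_\alpha\{\tilde D_\alpha(\mathcal E_\alpha-1)-D_\alpha\langle\Delta_\alpha,\Gamma\rangle\}.$$

Every monomial of $\operatorname{Tr}[(GM_\alpha)^3]$ contains $G_{ab}$ or $G_{ba}$, and $\sum_{a,b}|G_{ab}|^2\le CN/\tau$. Taylor's formula and the Cauchy–Schwarz inequality therefore give
$$\|V_0\|\le Ce^{-t}\Lambda^4\Big\{N^{-3/2}\Big(\sum w_\alpha^6\Big)^{1/2}(N/\tau)^{1/2}+N^{-2}\sum w_\alpha^4\Big\}.$$
By (2.8), $\mathbb E_0\|V_0\|\le C\omega(t)$. Next, by (3.3) and (3.6),
$$\mathbb E_0\|V_1\|\le Ce^{-t}\tau^{-1/2}\Big(\mathbb E_0\sum w_\alpha^2|R_\alpha|_*^2\Big)^{1/2}\le C\omega(t).$$

For $V_2$ we use the Maurey–Pisier inequality (Pisier (1986), Theorem 2.2). It states that, for a smooth vector-valued $V$ and an independent copy $\Gamma'$ of $\Gamma$,
$$\mathbb E\|V(\Gamma)-\mathbb EV(\Gamma)\|\le\tfrac\pi2\,\mathbb E\|\nabla V(\Gamma)\Gamma'\|.$$
Here $\mathbb E_\Gamma V_2=0$, and the $\theta$ coordinate of $\nabla V_2(\Gamma)\Gamma'$ is $\langle\sum_\alpha b_\alpha(\theta)\Delta_\alpha,\Gamma'\rangle$, with
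$$b_\alpha=x'_\alpha\{D_\alpha(\mathcal E_\alpha-1)+(\tilde D_\alpha-D_\alpha)\mathcal E_\alpha\}.$$
Since $\Delta_\alpha=\xi_\alpha D_\alpha+R_\alpha$, (3.4) gives
$$\Big|\sum b_\alpha(\theta)\Delta_\alpha\Big|_*^2\le C\Big(\tau^{-1}+\sum|R_\alpha|_*^2\Big)\sum w_\alpha^2b_\alpha(\theta)^2.$$
By (3.1), (3.6) and the Cauchy–Schwarz inequality,
$$\mathbb E_0\|V_2\|\le C\ell\,\tau^{-1/2}\Big(\mathbb E_0\Big\|\sum w_\alpha^2b_\alpha^2\Big\|\Big)^{1/2}.\tag{3.11}$$

We have $\mathbb E_\Gamma\mathcal E_\alpha^2=\exp|\Delta_\alpha|_*^2$ and $\mathbb E_\Gamma(\mathcal E_\alpha-1)^8\le C|\Delta_\alpha|_*^8\exp(28|\Delta_\alpha|_*^2)$. Put $\nu_\alpha=w_\alpha^4(\mathcal E_\alpha-1)^2$. Then (3.5)–(3.7) give
$$\mathbb E_0w_\alpha^6\mathcal E_\alpha^2\le C,\qquad\mathbb E_0\nu_\alpha^4\le C(N\tau)^{-4}.$$
By the first bound and (3.3), the second summand of $b_\alpha$ contributes at most $Ce^{-2t}\Lambda^4$ to the expectation on the right of (3.11). For the first summand, Hölder's inequality gives
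$$\Big\|\sum D_\alpha^2\nu_\alpha\Big\|\le\max_\alpha\|D_\alpha\|^{1/2}\,\Big\|\sum D_\alpha^2\Big\|^{3/4}\Big(\sum\nu_\alpha^4\Big)^{1/4}.$$
Its restricted expectation is at most
$$Ce^{-2t}\Lambda^{1/2}\tau^{-1}(N\tau)^{-3/4}\le Ce^{-2t}\tau^{-1}r^{-1/4}.$$
Thus $\mathbb E_0\|V_2\|\le C\ell\,\omega(t)$, and the claim of Step 2 is proved.

*Step 5: conclusion.* As $t\to\infty$, $Y_t\to0$ boundedly. Also $\Gamma_t$ converges in law to $\Gamma_{t_0}-\pi X^\circ$, where
$$X^\circ(\theta)=\sigma\sqrt2\sum_je^{-jt_0}j^{-1/2}Z_j\sin j\theta$$
is admissible and independent of $\Gamma_{t_0}$. Since $\sum c_j(t_0)\le C$, we have $\mathbb E\|\Gamma_{t_0}\|\le C\ell$. Integration of (3.9) therefore gives
$$|\mathbb Ef(Y_{t_0})-\mathbb Ef(-\pi X^\circ)|\le C\ell,$$
uniformly in $f$. Kantorovich–Rubinstein duality and (3.8) provide a coupling with $\mathbb E\|h_N-X^\circ\|\le C\ell$. The bound extends from $\Theta$ to $J$ because the counting function is monotone, the mesh is $O(1/N)$, and $\mathbb E\sup|\partial_\theta X^\circ|\le C\ell/t_0\le CN$. ∎

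## 4. Approximation of the quantile process and optimality of the rate.

Our main result is

**THEOREM 2.** *Under (1.1), $X_N$ can be coupled with $H$ so that*
$$\mathbb E\max_{k\in\mathcal I}|q_N(k)-X_N(\theta_k)|\le C(\log N)^{1/2}.$$

Inverting the counting function evaluates the Gaussian process of Theorem 1 at a random point. We undo this random change of variable one scale at a time.

Let $\chi$ be smooth, even and supported in $[-1,1]$, with $\int\chi^2=1$. Let $W$ be a white noise on $\mathbb R\times(0,\infty)$. Put $t_j=2^jt_0$, where $t_0=A\ell/N$ and $A$ may be enlarged. Choose $n$ with $\kappa/8<t_n\le\kappa/4$, and define
$$S_j(\theta)=\sigma\int_{t_j}^{t_{j+1}}\!\!\int_{\mathbb R}\frac1u\,\chi\Big(\frac{\theta-y}u\Big)W(dy,du),\qquad S=\sum_{0\le j<n}S_j .$$
The layers $S_j$ are independent and stationary. The covariance of $S_i+\dots+S_{j-1}$ at distance $d$ is
$$\sigma^2\int_{t_i}^{t_j}(\chi*\chi)(d/u)\frac{du}u=\sigma^2\log_+\frac{t_j}{\max(d,t_i)}+O(1),\tag{4.1}$$
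and it vanishes for $d\ge2t_j$.

Let $\mathcal C$ be the $2\pi$-periodization of the covariance of $S$. For $\theta,\theta'\in J$ we have $\mathcal C(\theta+\theta')=0$. Expanding $\mathcal C(\theta-\theta')-\mathcal C(\theta+\theta')$ in a Fourier series shows that $S$ has on $J$ the law of $\sum a_jZ_j\sin j\theta$, where
$$a_j^2=\frac{2\sigma^2}{\pi j}\int_{jt_0}^{jt_n}\hat\chi(u)^2du.$$
As $\hat\chi$ decreases rapidly and $\int_0^\infty\hat\chi^2=\pi$, this series is admissible.

**PROOF OF THEOREM 2.** By Theorem 1, couple $W$ with $H$ so that $\mathcal R=\sup_J|h_N-S|$ satisfies $\mathbb E\mathcal R\le C\ell$. Let $\mathcal G_j$ be the event
$$\sup_J(|S_i|+t_i|S_i'|)\le C_3\ell\qquad\text{for all }j\le i<n.$$
The processes $S_i(t_i\,\cdot)$ have one and the same smooth stationary law. Gaussian concentration on unit intervals and a union bound give $\mathbb P(\mathcal G_0^c)\le N^{-20}$, with $C_3$ independent of $A$.

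Let $\mu(\theta)=NF(-2\cos\theta)$, so that $\mu'=(2N/\pi)\sin^2\theta$. Choose $A$ so large that on $\mathcal G_j$
$$\sum_{i\ge j}|S_i'|\le2^{1-j}C_3N/A\le2^{-j-1}\min_J\mu'.$$
On $\mathcal G_j$ we also have $\sum_{i\ge j}|S_i|\le C\ell^3$. So for $\theta\in J'=[2\kappa,\pi-2\kappa]$ the equation
$$\mu(\phi)+\sum_{i\ge j}S_i(\phi)=\mu(\theta)\tag{4.2}$$
has a unique solution $\phi=\phi_j(\theta)\in J$. Off $\mathcal G_j$ put $\phi_j(\theta)=\theta$. Thus $\phi_j$ depends only on the layers $i\ge j$. From (4.2) and its derivative,
$$|\phi_j(\theta)-\theta|\le C\ell^3/N,\qquad\tfrac13\le\phi_j'\le3,\qquad|\phi_j'-1|\le C(2^{-j}+\ell^3/N)\le C2^{-j/2}.\tag{4.3}$$
Comparing the equations for $0$ and $j$ gives, on $\mathcal G_0$,
$$|\phi_0-\phi_j|\le Cj\ell/N.\tag{4.4}$$

On $\Omega$, for $k\in\mathcal I$, (1.3) gives $\lambda_k=-2\cos\vartheta_k$ with $|\vartheta_k-\theta_k|\le CN^{-19/20}$. Hence, uniformly in $k$,
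$$q_N(k)=NF(\lambda_k)-k+o(1)=\mu(\vartheta_k)-k+o(1).\tag{4.5}$$
The counting function reaches the level $k$ at $\vartheta_k$, so $|(\mu+S)(\vartheta_k)-k|\le\mathcal R$. On $\mathcal G_0$ we have $(\mu+S)(\phi_0(\theta_k))=k$ and $(\mu+S)'\ge\mu'/2$. Therefore, on $\Omega\cap\mathcal G_0$,
$$|q_N(k)+S(\phi_0(\theta_k))|\le2\mathcal R+1.\tag{4.6}$$
On the same event, (4.4) gives
$$\Big|S\circ\phi_0-\sum_jS_j\circ\phi_{j+1}\Big|\le\sum_j\frac{C_3\ell}{t_j}\cdot\frac{C(j+1)\ell}N\le C\ell.\tag{4.7}$$

Now fix $j$, and write $\phi=\phi_{j+1}$ and $\psi=\phi^{-1}$. For $\theta\in I$ set
$$\tilde S_j(\theta)=\sigma\int_{t_j}^{t_{j+1}}\!\!\int_{\phi(J')}\frac1u\,\chi\Big(\frac{\theta-\psi(y)}u\Big)\psi'(y)^{1/2}\,W(dy,du).$$
Condition on the noise above $t_{j+1}$. This fixes $\phi$, and a change of variable shows that $\tilde S_j$ then has the law of $S_j$. The processes $\tilde S_i$, $i>j$, are fixed by the same conditioning. Hence the $\tilde S_j$ are independent, and $\tilde S=\sum\tilde S_j$ has on $I$ exactly the law of $S$.

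Under this conditioning, $S_j(\phi(\theta))-\tilde S_j(\theta)$ is centred normal with variance
$$\sigma^2\int_{t_j}^{t_{j+1}}\!\!\int_{J'}\Big\{\chi\Big(\frac{\phi(\theta)-\phi(y)}u\Big)\phi'(y)^{1/2}-\chi\Big(\frac{\theta-y}u\Big)\Big\}^2\frac{dy\,du}{u^2}.$$
By (4.3), the expression in braces is $O(2^{-j/2})$ and vanishes for $|\theta-y|>3u$. The variance is therefore $O(2^{-j})$, and (3.1) gives
$$\sum_j\mathbb E\max_{k\in\mathcal I}|S_j(\phi_{j+1}(\theta_k))-\tilde S_j(\theta_k)|\le C\ell.\tag{4.8}$$

Combine (4.6)–(4.8). The complement of $\Omega\cap\mathcal G_0$ is negligible by the Cauchy–Schwarz inequality, since $\mathbb E\max q_N^2\le CN^3$. We obtain $\mathbb E\max_{\mathcal I}|q_N(k)+\tilde S(\theta_k)|\le C\ell$, and $-\tilde S$ has the law of an admissible series. ∎

The rate cannot be improved, whatever Gaussian process is used.

**THEOREM 3.** *Assume (1.1). Let $(g_N(k))_{k\in\mathcal I}$ be Gaussian vectors with arbitrary means and covariances, coupled with $H$ in any way. If $\varepsilon_N\to0$, then*
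$$\mathbb P\Big\{\max_{k\in\mathcal I}|q_N(k)-g_N(k)|\le\varepsilon_N(\log N)^{1/2}\Big\}\to0.$$

The proof uses the following result, whose GUE case is due to Ben Arous and Bourgade (2013).

**THEOREM D** (Landon, Lopatto and Marcinek (2020), Corollaries 2.6 and 2.7). *Let $\mathcal T_N$ be the largest gap $\lambda_{k+1}-\lambda_k$ with $\lambda_k$ in a fixed compact subinterval of $(-2,2)$ of positive length. For bounded smooth $f$ with bounded derivatives, $\mathbb Ef(N\mathcal T_N/\ell)$ differs by $o(1)$ from its value for the Gaussian ensemble with the same $\beta$. If $\beta=2$, then $N\mathcal T_N/\ell$ converges in probability to a positive constant.*

**PROOF OF THEOREM 3.** Let $d_k=q_N(k+1)-q_N(k)$ for $k,k+1\in\mathcal I$. We first show that, for some $c>0$ and every $\varepsilon>0$,
$$\mathbb P(\min d_k\ge-2)\to1,\qquad\mathbb P(\max d_k\ge c\ell)\to1,\qquad\max_k\mathbb P(d_k>\varepsilon\ell)\to0.\tag{4.9}$$

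The first statement follows from (4.5). For $\beta=2$ the second follows from (4.5) and Theorem D. For $\beta=1$ we use a theorem of Forrester and Rains (2001): in the superposition of independent GOE spectra of orders $N$ and $N+1$, the even-numbered points form a GUE spectrum of order $N$, all three ensembles having the same off-diagonal variance. Every GUE gap thus contains an interval of half its length that is free of GOE eigenvalues. This proves the statement for the GOE, and Theorem D transfers it to $H$.

For the third statement, Theorem 2 gives $\mathbb E|q_N(k)|\le C\ell$. Hence $|\lambda_k-\gamma_k|\le L\ell/N$ outside probability $C/L$. If in addition $\Omega$ occurs and $d_k>\varepsilon\ell$, then one of $O(L/\varepsilon)$ deterministic points $y$ is at distance at least $\eta_1=c\varepsilon\ell/N$ from the spectrum. With $\eta_2=\ell^{1/2}/N$ this implies
$$|\operatorname{Im}s(y+i\eta_2)|\le2(\eta_2/\eta_1)|\operatorname{Im}s(y+i\eta_1)|.$$
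That inequality has probability $o(1)$, uniformly in $y$, because by Lemma 1 both imaginary parts equal $-\pi\rho(y)+o_P(1)$. Letting $N\to\infty$ and then $L\to\infty$ completes (4.9).

Suppose now that the probability in the theorem exceeds $p>0$ along a subsequence. Enlarge $\varepsilon_N$ so that $u=\varepsilon_N\ell$ satisfies $u\ge2$, $u=o(\ell)$ and $\max_k\mathbb P(d_k>u)\to0$. Let $\delta_k=g_N(k+1)-g_N(k)$. By (4.9), $\mathbb P(|\delta_k|\le3u)\ge p/2$ for every $k$. So the means and standard deviations of the normal variables $\delta_k$ are uniformly $O(u)$.

Also $\mathbb P(\min\delta_k\ge-3u)\ge p/2$. Thus $\max_k(\mathbb E\delta_k-\delta_k)\le C_pu$ with probability at least $p/2$, and by Gaussian concentration this maximum is $O_P(u)$. By symmetry so is $\max_k(\delta_k-\mathbb E\delta_k)$. Hence $\max\delta_k=O_P(u)$, and $\max d_k=o(\ell)$ with probability at least $p/2$. This contradicts (4.9). ∎

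## 5. An analogue of Kiefer's theorem for eigenvalues, and the extremes of the quantile process.

**THEOREM 4.** *Under (1.1),*
$$\frac{\max_{k\in\mathcal I}|q_N(k)+h_N(\theta_k)|}{(\log N\log\log N)^{1/2}}\longrightarrow\frac1\pi\Big(\frac2\beta\Big)^{1/2}\qquad\text{in probability.}$$

**PROOF.** By (4.6), the numerator equals $\max_{\mathcal I}|S(\phi_0(\theta_k))-S(\theta_k)|+O_P(\ell)$. We must show that this maximum is $(2\sigma+o_P(1))\,\ell(\log\ell)^{1/2}$.

Let $L\to\infty$ with $L=N^{o(1)}$. By (4.1), an increment of $S$ over a distance at most $Lt_0$ has variance at most $2\sigma^2\log L+C$. On $\mathcal G_0$ we have $|S'|\le CN$. A union bound over $N^{1+o(1)}$ pairs of grid points therefore gives
$$\sup_{y,y'\in J,\ |y-y'|\le Lt_0}|S(y)-S(y')|\le(2\sigma+o_P(1))\,\ell(\log L)^{1/2}.\tag{5.1}$$
In the same way $\sup_J|S|\le C\ell^2$ with probability tending to one, and then $|\phi_0(\theta)-\theta|\le C\ell t_0$. Taking $L=C\ell$ in (5.1) proves the upper bound.

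For the lower bound we use an elementary fact. If $0<\gamma\le1$, then the largest modulus of $N^{\gamma+o(1)}$ independent normal variables with variances at least $u^2$ is, whatever their means, at least
$$((2\gamma)^{1/2}-o_P(1))\,\ell u.\tag{5.2}$$

Fix a small $\varepsilon>0$. Choose $j<j'$ with $2^j\asymp\ell^3$ and $t_{j'}\asymp N^{\varepsilon-1}$. By (4.4), and (5.1) with $L=C\log\ell$, replacing $\phi_0$ by $\phi_j$ changes the maximum by $O_P(\ell(\log\log\ell)^{1/2})$, which is negligible.

Select $\lceil N^{1-2\varepsilon}\rceil$ points $\theta_k\in I$ at mutual distances at least $3t_{j'}$. Given the layers $i\ge j'$, the values of $\sum_{i\ge j}S_i$ at these points are independent normal variables with variance asymptotic to $\varepsilon\sigma^2\ell^2$. Each exceeds $\ell^{2-\varepsilon}$ in modulus with conditional probability at least $N^{-o(1)}$. So, with probability tending to one, at least $N^{1-3\varepsilon}$ of them do. At these points, on $\mathcal G_j$, (4.2) and (4.3) give
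$$c\,\ell^{1-\varepsilon}t_0\le|\phi_j(\theta_k)-\theta_k|\le t_j .$$

Now condition on all the layers $i\ge j$. By (4.1), the corresponding increments $S(\phi_j(\theta_k))-S(\theta_k)$ are independent and normal, with variances at least $2\sigma^2(1-\varepsilon)\log\ell-C$. Apply (5.2) with $\gamma=1-3\varepsilon$, and let $\varepsilon\to0$. ∎

**REMARK 3.** By Theorem 4, $h_N(\theta_k)$ and $-q_N(k)$ cannot both be uniformly within $O_P(\ell)$ of one process. The passage from $S$ to $\tilde S$ in Section 4 is therefore necessary, just as the Brownian bridge of Theorem A must differ from the one that approximates the empirical process.

Statements about log-correlated Gaussian processes now pass to the eigenvalues whenever they tolerate an error $O_P(\ell)$. We give two examples. The first uses

**THEOREM E** (Ding, Roy and Zeitouni (2017), Theorem 1.2). *If centred Gaussian vectors $(g_1,\dots,g_n)$ satisfy $\operatorname{Cov}(g_i,g_j)=\log(n/\max(1,|i-j|))+O(1)$ uniformly, then*
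$$\max_ig_i=2^{1/2}\log n-3\cdot2^{-3/2}\log\log n+O_P(1).$$

**THEOREM 5.** *Under (1.1), both $\max_{\mathcal I}q_N$ and $\sup_Ih_N$ equal*
$$\frac1\pi\Big(\frac2\beta\Big)^{1/2}\log N+O_P((\log N)^{1/2}).$$
*If $a_N$ are integers with $a_N/\ell\to\infty$ and $a_N=N^{o(1)}$, then*
$$\frac{\max_{k,\,k+a_N\in\mathcal I}|q_N(k+a_N)-q_N(k)|}{\{\log N\,\log(a_N/\ell)\}^{1/2}}\longrightarrow\frac2{\pi\beta^{1/2}}\qquad\text{in probability.}$$

**PROOF.** By Theorems 1 and 2 it suffices to prove both statements for $S$. By (4.1), Theorem E applies to $S/\sigma$ on a grid of mesh $t_0$ in $I$. On $\mathcal G_0$, the oscillation of $S$ between grid points is at most $CNt_0\le C\ell$. This proves the first statement.

The increments $S(\theta_{k+a_N})-S(\theta_k)$ have variance $2\sigma^2\log(a_N/\ell)+O(1)$, so a union bound gives the upper half of the second statement. For the lower half, choose $j$ with $t_j\asymp a_N/N$ and condition on the layers $i\ge j$. At $N^{1-o(1)}$ well separated indices, the increments are then independent and normal, still with variance $2\sigma^2\log(a_N/\ell)+O(1)$. Now (5.2) with $\gamma=1$ completes the proof. ∎
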